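\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, hyperref, cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\calA}{{\mathcal A}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calD}{{\mathcal D}}
\newcommand{\calI}{{\mathcal I}}
\newcommand{\calJ}{{\mathcal J}}
\newcommand{\calM}{{\mathcal M}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calR}{{\mathcal R}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calV}{{\mathcal V}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\calY}{{\mathcal Y}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{\textnormal{\textsc{fl}}}
\newcommand{\vl}{\textnormal{\textsc{vl}}}
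\newcommand{\bl}{\textnormal{\textsc{bl}}}
\newcommand{\Oc}{{\Omega^c}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill$\blacktriangle$}
\DeclareMathOperator{\tow}{tow}

\begin{document}

\title{Fundamental Limits of Zero-Error Communication Over State-Dependent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error-free communication from a source to a destination is studied in an arbitrary
memoryless network with finite alphabets and i.i.d.\ states.
The network may contain relays and noisy feedback, and each node may know a different
part of the state, causally or non-causally.
Single-letter necessary and sufficient conditions for positivity of the zero-error
capacity are obtained for fixed-length codes, and for bounded-length and variable-length
codes whose stopping time is chosen by the destination.
If all nodes see what the destination sees, each of the last two capacities is shown to
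be either zero or equal to the variable-length vanishing-error capacity.
The codes whose existence is certified by these conditions can be extremely long.
There are $k$-node networks with non-causal state information and alphabets of constant
size whose fixed-length zero-error capacity is positive, but at most the reciprocal of a
tower of twos of height about $\log_2 k$.
With bounded alphabets and only causal state information, a positive zero-error capacity
is always at least $2^{-O(k^2)}$.
\end{abstract}


\section{Introduction}
\label{sec:intro}

\IEEEPARstart{T}{he} first question about error-free communication over a given system is
whether it is possible at all.
For a discrete memoryless channel (DMC) the answer can be read off one channel use.
Fixed-length codes need two inputs with no common output \cite{shannon}, and
variable-length feedback codes need a reachable output that is impossible under some
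input \cite{burnashev, massey}.
With feedback and adaptive stopping this is also the only question, because the
zero-error capacity is then either zero or the Shannon capacity \cite{burnashev, hansato}.

Kova\v{c}evi\'c, Wang, and Tan \cite{kwt}, building on the work of Bracher and Lapidoth
\cite{bl}, extended this picture to state-dependent channels with one encoder and
noiseless feedback.
They derived the positivity conditions case by case for eight patterns of state
information, and asked what happens in multi-user channels, when the feedback is noisy,
and when it is absent.
The obstacle is non-causal state information.
In its presence a single bit may require several channel uses \cite{bl}, so examining
short codes does not settle the matter.
When different nodes see different parts of the future, it is not even evident that
positivity is decidable.

In the present work we solve the positivity problem for all finite memoryless networks
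with i.i.d.\ states, under the convention that the destination decides when to stop.
The answer is a finite list of statements about one use of the network, indexed by the
cuts and by the ways of ranking the participants, with ties allowed.
We also show that the conditions cannot be replaced by a search through short codes:
the length of the shortest zero-error block code is not bounded by any tower of
exponentials of fixed height in the size of the network.
We do not give a formula for the value of the capacity, which in this generality includes
the Shannon capacity of graphs.

\subsection{The Network Model, Definitions, and Notation}
\label{sec:model}

The nodes are $1,\ldots,k$, where $k\ge2$, node $1$ is the source, and node $k$ is the
destination.
Node $j$ has finite nonempty state, input, and output alphabets
$\calS_j,\calX_j,\calY_j$, any of which may be a singleton.
Their products over all nodes are $\calS,\calX,\calY$.
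The state vectors are i.i.d.\ in time, with an arbitrary distribution $Q$ on $\calS$, and
the outputs are generated by a memoryless law $W(y|x,s)$.
A triple $a=(s,x,y)$ is called a \emph{letter}, and
\begin{equation}
  \Lambda \defeq \big\{(s,x,y) : Q(s)\,W(y|x,s)>0\big\}
\end{equation}
is the set of possible letters.
For a set of nodes $B$ we write $a_B=(s_B,x_B,y_B)$ for the corresponding components.
Superscripts denote sequences in time, e.g., $y_j^n=(y_{j,1},\ldots,y_{j,n})$.
A \emph{cut} is a set of nodes $\Omega$ with $1\in\Omega$ and $k\notin\Omega$.
Marginals of $W$ are also denoted by $W$, $[n]\defeq\{1,\ldots,n\}$, and $\log$ is to
base $2$.

\begin{definition}
\label{def:code}
An $(\ell,|\calM|,\epsilon)$ \emph{variable-length code} for a message $M$, uniform on
$\calM$ and independent of the states, consists of:
\begin{itemize}
\item[1)] Measurable encoders $X_{j,i}=f_{j,i}(S_j^\infty,Y_j^{i-1})$, those of the
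source having $M$ as an additional argument;
\item[2)] A positive stopping time $\tau$ of the filtration
$\{\sigma(S_k^\infty,Y_k^n)\}_n$ with $\E[\tau]\le\ell$;
\item[3)] A decision $\widehat M=g_\tau(S_k^\infty,Y_k^\tau)$ with
$\prob[\widehat M\ne M]\le\epsilon$.
\end{itemize}
The code has \emph{bounded length} if $\tau\le b$ for a constant $b$, and \emph{fixed
length} if $\tau=\ell$.
It is \emph{zero-error} if $\epsilon=0$.
\myqed
\end{definition}

A sequence of codes with $\ell\to\infty$ achieves the rate
$\liminf\frac1\ell\log|\calM|$.
The suprema of the rates achieved by zero-error codes of the three kinds are
$C_{0,\fl}\le C_{0,\bl}\le C_{0,\vl}$.
The supremum over variable-length codes with $\epsilon\to0$ is $C_\downarrow$.

The network has \emph{output feedback} if, for every $j$, $S_k$ is a function of $S_j$ and
$Y_k$ is a function of $(S_j,Y_j)$.
All nodes then know when the destination stops.
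Without output feedback they need not know this, and Definition \ref{def:code} does not
require them to.
The stronger requirement that they do, discussed in \cite[Sec.~V]{kwt}, is not treated
here.

\begin{remark}
\label{rem:states}
Only the non-causally known states appear explicitly in the model, but the other kinds
are covered as well.
A state known to nobody is averaged into $W$, and a state that node $j$ learns strictly
causally is made a part of $Y_j$.
If node $j$ learns a state $S'_j$ causally, we make $S'_j$ a part of $Y_j$ and take the
inputs of node $j$ to be the Shannon strategies \cite{shannon2}, i.e., the maps from the
alphabet of $S'_j$ to $\calX_j$.
Codes for the original and the modified network correspond to each other in the obvious
way.
Feedback links, noisy or not, are a part of $W$.
\myqed
\end{remark}

Suppose the encoders use only the states of the first $n$ slots.
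A \emph{run} under message $m$ is a sequence in $\Lambda^n$ whose inputs are the ones the
encoders prescribe; the runs are exactly the outcomes of positive probability.
The \emph{view} of node $j$ in a run is $(s_j^n,y_j^n)$.

\begin{remark}
\label{rem:finite}
Take a zero-error code whose messages include $0$ and $1$, and choose $n$ with
$\prob[\tau\le n|M=0]>0$.
By Fubini's theorem, the states after time $n$ can be frozen at a value for which this
probability remains positive and the error probability remains zero.
We obtain encoders that use only the first $n$ states, such that \emph{some} run under
message $0$ gives the destination a view that it has in no run under message $1$.
If $\tau\le n$ always, this is true of \emph{every} run under message $0$.
\myqed
\end{remark}

\subsection{Main Results and Paper Outline}

Section \ref{sec:game} solves a repeated game in which several players, each with private
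knowledge of the future, try to force an event to occur at least once
(Theorem \ref{thm:game}).

Sections \ref{sec:vl} and \ref{sec:bl} use this result to characterize the networks with
$C_{0,\vl}>0$ (Theorem \ref{thm:vl}) and those with $C_{0,\bl}>0$ or, equivalently,
$C_{0,\fl}>0$ (Theorem \ref{thm:bl}).
With output feedback, each of $C_{0,\vl}$ and $C_{0,\bl}$ is shown to be $0$ or
$C_\downarrow$.
In the absence of non-causal states the conditions become cut-set conditions.
As a two-node special case we obtain the fixed-length positivity condition for the
Gel'fand--Pinsker channel with arbitrary noisy feedback.

Section \ref{sec:small} shows that, with non-causal states, $C_{0,\fl}$ can be positive and
yet of inverse tower type in the number of nodes (Theorem \ref{thm:tower}).
The proof rests on an intersection theorem for spread set families, which is proved in
the Appendix.
Section \ref{sec:conclusion} lists some open problems.


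\section{An Exclusion Game}
\label{sec:game}

A zero-error code has to make certain observations impossible.
We first study this task in the abstract.

Let $\calP$ be a finite set of players, with finite nonempty alphabets
$\calS_p,\calX_p,\calY_p$, $p\in\calP$.
Let $\calR$ be a family of sets of letters $a=(s_p,x_p,y_p)_{p\in\calP}$.
A \emph{plan} of length $n$ consists of a fixed schedule $R_1,\ldots,R_n\in\calR$ and of
strategies $x_{p,i}=f_{p,i}(s_p^n,y_p^{i-1})$.
An \emph{array} is an arbitrary choice of the states and outputs of all players in all
$n$ slots.
Together with the plan, it determines letters $a_1,\ldots,a_n$.
The array \emph{survives} if $a_i\in R_i$ for all $i$, and the plan \emph{wins} if no
array survives.

For an ordered partition $\pi=(B_1,\ldots,B_r)$ of $\calP$ into nonempty blocks, let
$\Phi(R,\pi)$ be the statement
\begin{equation}
\label{eq:phi}
  \forall s_{B_1}\exists x_{B_1}\forall y_{B_1}\;\cdots\;
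  \forall s_{B_r}\exists x_{B_r}\forall y_{B_r}\quad a\notin R .
\end{equation}
It says that one slot suffices to win if the blocks move in turn, the players in a block
pool their states, and each block sees all that happened to the earlier ones.

\begin{theorem}
\label{thm:game}
A winning plan exists if and only if for every ordered partition $\pi$ of $\calP$ there
is an $R\in\calR$ for which $\Phi(R,\pi)$ holds.
\end{theorem}

\begin{example}
\label{ex:hats}
Take two players with $\calS_p=\calX_p=[q]$, no outputs, and the single set
$R=\{x_1\ne s_2\text{ and }x_2\ne s_1\}$.
The condition holds, because in every ordered partition one of the players sees the
other's state.
A winning plan is a winning strategy in the $q$-color hat guessing game on the complete
bipartite graph $K_{n,n}$, whose existence for large $n$ is a theorem of Butler
\emph{et al.} \cite{butler}.
\myqed
\end{example}

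Step 2 of the proof below uses the idea behind that theorem and its refinements
\cite{gg, alon}: a channel that only rules out one of $q$ symbols can convey an
arbitrarily long message up to a list of size $q-1$ \cite{elias}.
What has to be added is a way of handling private outputs and any number of players.

\begin{IEEEproof}[Proof of Theorem \ref{thm:game}]
\emph{Necessity.}
Suppose that $\Phi(R,\pi)$ fails for some $\pi$ and all $R\in\calR$, and fix a plan.
For each slot $i$, the negation of $\Phi(R_i,\pi)$ provides a rule that ensures
$a_i\in R_i$.
The rule chooses $s_{B_l,i}$ from the inputs of $B_1,\ldots,B_{l-1}$ in that slot, and
$y_{B_l,i}$ from those of $B_1,\ldots,B_l$.
We construct an array one block at a time.
Once the earlier blocks have been determined in all $n$ slots, the rules give the entire
sequence $s_{B_l}^n$.
Then, for $i=1,\ldots,n$ in turn, the plan gives $x_{B_l,i}$ and the rule gives
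$y_{B_l,i}$.
The resulting array survives.

\emph{Sufficiency.}
We give the players extra information and then take it away.
By the \emph{data} of a set of players we mean their states and outputs.
An \emph{information structure} $\calI$ is a partition of $\calP$ into teams, together
with a set $K_F\subseteq\calP\setminus F$ for each team $F$.
Under $\calI$, the inputs of $F$ in slot $i$ may depend on $s_F^n$, on $y_F^{i-1}$, and on
the data of $K_F$ in all slots, past and future.
Winning is defined as before; no question of causality arises, as the array is arbitrary.
Call $\calI$ \emph{good} if it admits a winning plan.
We have to show that the structure with singleton teams and all $K_F$ empty is good.

Let $F,G$ be teams of $\calI$ such that $F\cup K_F$ and $G\cup K_G$ are disjoint.
Define three structures, in which all other teams are unchanged:
\begin{itemize}
\item $\calI_1$: the set $K_G$ is enlarged by $F\cup K_F$;
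\item $\calI_2$: the set $K_F$ is enlarged by $G\cup K_G$;
\item $\calI_3$: $F$ and $G$ are merged, and $K_{F\cup G}=K_F\cup K_G$.
\end{itemize}
In Steps 1--3 we prove that
\begin{equation}
\label{eq:three}
  \calI_1,\calI_2,\calI_3\text{ are good}\quad\Rightarrow\quad\calI\text{ is good}.
\end{equation}
Let $\Pi_1,\Pi_2,\Pi_3$ be the respective winning plans.
The plan for $\calI$ is built from copies of these plans on disjoint sets of slots.
Each copy uses the schedule of its original, and the teams other than $F,G$ follow it
faithfully.

\emph{Step 1: Ruling out one value.}
Let $\calD$ be the finite set of values that the data of $F\cup K_F$ can take in the
course of $\Pi_1$.
Run $\Pi_1$ on a segment of consecutive slots, with $G$ using a guess $d\in\calD$ in place
of these data.
This is allowed under $\calI$.
Since $\Pi_1$ wins, the guess is wrong in every surviving array.
At the end of the segment $F$ knows the true data, and hence knows a value that $d$ does
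not have.

\emph{Step 2: Sending a list.}
Suppose that $G$ knows an element $v$ of a finite set $\calV$.
For every map $\varphi:\calV\to\calD$, run one segment as in Step 1 with the guess
$\varphi(v)$.
Let $d_\varphi$ be the true data in that segment.
Afterwards $F$ can form the list
\begin{equation}
  \big\{v'\in\calV : \varphi(v')\ne d_\varphi\text{ for all }\varphi\big\}.
\end{equation}
In a surviving array the list contains $v$.
It has fewer than $|\calD|$ entries, because any $|\calD|$ distinct elements are mapped
onto $\calD$ by some $\varphi$.
In the same way, $\Pi_2$ lets $F$ send a list to $G$.
We order the lists and pad them to a common length $L\ge1$.
Note that $L$ does not depend on $\calV$.

\emph{Step 3: Simulating the merged team.}
Let $m$ be the length of $\Pi_3$.
We run one copy of $\Pi_3$, called a thread, for each sequence
$(\alpha_t,\beta_t)_{t=1}^m\in([L]^2)^m$.
There are $m$ rounds.
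Round $t$ consists of one list transmission in each direction, followed by the $t$'th
slot of every thread.

In round $t$, team $G$ sends the variable $v_t^G$ made up of the states of $G$ and the
data of $K_G$ in all slots of all threads, and the outputs of $G$ in the first $t-1$ slots
of all threads.
Team $F$ sends the analogous variable $v_t^F$.
The ranges of these variables depend on $m$, $L$, and the alphabets, but not on the
lengths of the list transmissions.
The positions of all slots can therefore be fixed in advance without circularity.

In the $t$'th slot of the thread $(\alpha_u,\beta_u)_{u=1}^m$, team $F$ computes its
inputs according to $\Pi_3$, using the $\alpha_t$'th entry of its current list in place of
$v_t^G$.
Team $G$ does the same, using the $\beta_t$'th entry of its list in place of $v_t^F$.
In a surviving array every list contains the correct value, so in some thread all the
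substitutions are correct.
That thread is then a surviving array for $\Pi_3$, which is impossible.
This proves \eqref{eq:three}.

\emph{Step 4: Induction.}
For $U\subseteq\calP$ and an ordered partition $\rho$ of $\calP\setminus U$, define
$\calI(U;\rho)$ as follows.
The players in $U$ form singleton teams with no extra information.
Each block $B$ of $\rho$ is a team, and $K_B$ is the union of $U$ and the preceding
blocks.
We show by induction on $|U|$ that every $\calI(U;\rho)$ is good; the case $U=\calP$ is
the theorem.
For $U=\emptyset$, the hypothesis gives a winning plan of length one.

Let $U\ne\emptyset$.
For disjoint $F,K\subseteq U$ with $F\neq\emptyset$, let $\calJ(F,K)$ be obtained from
$\calI(U;\rho)$ by making $F$ a team with $K_F=K$.
We show that all $\calJ(F,K)$ are good, by downward induction on $|F\cup K|$.
If $F\cup K=U$, then $\calJ(F,K)=\calI(U\setminus F;(F,\rho))$, which is good by the outer
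induction.
Otherwise, take $p\in U\setminus(F\cup K)$ and apply \eqref{eq:three} to $\calJ(F,K)$ with
$G=\{p\}$.
Here $\calI_2=\calJ(F,K\cup\{p\})$ and $\calI_3=\calJ(F\cup\{p\},K)$, while $\calI_1$
gives every player at least the information it has in $\calJ(\{p\},F\cup K)$.
All three are good by the inner induction, and hence so is $\calJ(F,K)$.
Finally, $\calJ(\{p\},\emptyset)=\calI(U;\rho)$ for any $p\in U$.
\end{IEEEproof}


\section{Zero-Error Capacity: Variable-Length Codes}
\label{sec:vl}

Variable-length zero-error codes for point-to-point channels rely on a \emph{disprover},
an output that can occur but that the encoder is able to prevent \cite{massey, kwt}; see
\cite{asadi} for channels with a noisy reverse link.
In a network the prevention has to be carried out jointly by nodes that know neither each
other's states nor, initially, the message.
For a cut $\Omega$ and a letter $a^*\in\Lambda$, consider the game whose players are the
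nodes in $\Omega$, and put
\begin{equation}
  R_{\Omega,a^*}\defeq\big\{a_\Omega : (a_\Omega,a^*_\Oc)\in\Lambda\big\}.
\end{equation}

\begin{theorem}
\label{thm:vl}
The following statements are equivalent:
\begin{itemize}
\item[(a)] $C_{0,\vl}>0$;
\item[(b)] There is a zero-error variable-length code with two messages;
\item[(c)] For every cut $\Omega$ and every ordered partition $\pi$ of $\Omega$ there is an
$a^*\in\Lambda$ for which $\Phi(R_{\Omega,a^*},\pi)$ holds.
\end{itemize}
Moreover, if they hold and the network has output feedback, then $C_{0,\vl}=C_\downarrow$.
\end{theorem}
\begin{IEEEproof}
Clearly (a) implies (b).

\emph{(b) $\Rightarrow$ (c):}
Let $a_1^*,\ldots,a_n^*$ be the run under message $0$ given by Remark \ref{rem:finite}, and
let $\Omega$ be a cut.
Consider the plan with schedule $(R_{\Omega,a_i^*})_{i=1}^n$ in which the nodes of $\Omega$
use their encoders, the message being $1$.
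If an array survived, then adjoining $(a^*_{\Oc,i})_{i=1}^n$ to its letters would produce
a run under message $1$, since the encoders in $\Oc$ do not depend on the message.
The destination would have the same view in the two runs, a contradiction.
So the plan wins, and Theorem \ref{thm:game} gives (c).

\emph{(c) $\Rightarrow$ (a):}
By Theorem \ref{thm:game}, every cut $\Omega$ has a winning plan $\Pi_\Omega$, whose
schedule is specified by a sequence of letters from $\Lambda$.
We construct a fixed-length \emph{test}, which the source can run in the mode ``yes'' or
``no''.
It has $k-1$ stages, and each stage has one segment for each cut.
The letters specifying the schedules of the successive segments form the \emph{script}.

A node is \emph{alarmed} at the start of a segment if it is the source in the mode ``no'',
or if its states or outputs in the earlier segments of the test differ from the script.
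In a segment belonging to $\Omega$, the alarmed nodes of $\Omega$ follow $\Pi_\Omega$ and
all other nodes send their scripted inputs.

In the mode ``yes'' the script itself is a run.
Hence the destination has its scripted view with some probability $\gamma>0$.
Consider now a run in the mode ``no''.
Suppose that the set of alarmed nodes is a cut $\Omega$ at the start of a stage, and that
it has not grown by the end of that stage.
In the segment belonging to $\Omega$, all nodes of $\Omega$ then follow $\Pi_\Omega$, while
the states, inputs, and outputs of $\Oc$ agree with the script.
This gives a surviving array for $\Pi_\Omega$, which is impossible.
The alarmed set therefore grows in every stage until it contains the destination.
After $k-1$ stages, the view of the destination differs from the script.

To send the bit $0$, the source runs two tests in the modes (yes, no); to send $1$, it
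uses (no, yes).
This creates a memoryless binary erasure channel with erasure probability $1-\gamma$.
Send a $B$-bit message over this channel as a stream of independent uniformly random
parity checks, and let the destination stop when the unerased checks have rank $B$.
No error is possible, and the mean number of checks sent is
$\sum_{j=1}^B\gamma^{-1}(1-2^{-j})^{-1}\le 2B/\gamma$.
Some fixed sequence of checks does at least as well, so $C_{0,\vl}>0$.

For the last claim we use the confirm-or-retransmit scheme of \cite{hansato, kwt}.
Some care is needed, because the stopping time may depend on future states.
Take an $(\ell,|\calM|,\epsilon)$ code and truncate it at time $b=\lceil\ell^2\rceil$.
Its error probability is then at most $\epsilon'=\epsilon+1/\ell$.
By output feedback, all nodes know when it stops and the source knows $\widehat M$.
The source next sends the string $1$ if $\widehat M=M$, and otherwise $0$ followed by the
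message.
The length $B$ of the string satisfies $\E[B]\le1+\epsilon'\lceil\log|\calM|\rceil$.
Each bit is repeated over the erasure channel until it gets through, so the whole scheme
is zero-error.

If a fixed string $w$ were sent starting after a fixed time $t$, the duration $T_{t,w}$
would be a constant multiple of a sum of $|w|$ independent geometric variables.
By the Chernoff bound, there is a constant $c$, depending only on the network, such that
\begin{equation}
  \prob\big[T_{t,w}>c(|w|+u)\big]\le4^{-|w|}e^{-u},\qquad u\ge0 .
\end{equation}
Given all the states, and given that the first phase ends at $t$ with the string $w$, the
actual duration $T$ has the law of $T_{t,w}$ given the states.
Summing over $t\le b$ and all nonempty strings $w$, we get
$\prob[T>c(B+u)]\le be^{-u}$.
Hence $\E[T]\le c(\E[B]+\ln b+1)$, which is $o(\ell)+o(\log|\calM|)$ as $\ell\to\infty$ and
$\epsilon\to0$.
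Thus $C_{0,\vl}\ge C_\downarrow$, and the reverse inequality is trivial.
\end{IEEEproof}

If $|\calS|=1$, the statement \eqref{eq:phi} for the partition with one block implies the
statements for all other partitions.
We thus get a cut-set condition, which by Remark \ref{rem:states} applies to all networks
with at most causal state information.

\begin{corollary}
\label{cor:vlcut}
If $|\calS|=1$, then $C_{0,\vl}>0$ if and only if for every cut $\Omega$ there are
$x_\Omega,x'_\Omega,x_\Oc,y_\Oc$ with
\begin{equation}
  W(y_\Oc|x_\Omega,x_\Oc)=0<W(y_\Oc|x'_\Omega,x_\Oc).
\end{equation}
\end{corollary}

\begin{remark}
With two nodes there is only one cut and one partition.
For instance, if the encoder alone knows the state, (c) says that some reachable output
$y$ satisfies $\forall s\,\exists x\;W(y|x,s)=0$.
This is \cite[Thm~2(b)]{kwt}, and the other cases of that theorem follow in the same way.
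\myqed
\end{remark}


\section{Zero-Error Capacity: Bounded-Length Codes}
\label{sec:bl}

With a deadline, the destination must be able to tell two messages apart in every pair of
runs.
Conditions for this are known for DMCs \cite{shannon, hansato} and for state-dependent
channels with noiseless feedback \cite{bl, kwt}.
Without states, positivity has also been studied for networks of point-to-point links
\cite{wull} and for the relay, multiple-access, broadcast, and interference channels
\cite{devroye}.

For a cut $\Omega$, let $\calP_\Omega$ be the set of players consisting of two copies
$j,j'$ of each node $j\in\Omega$ and one copy of each node in $\Oc$.
Put
\begin{equation}
  R_\Omega\defeq\big\{(a_\Omega,a'_\Omega,a_\Oc) :
  (a_\Omega,a_\Oc),\,(a'_\Omega,a_\Oc)\in\Lambda\big\}.
\end{equation}
This set describes the pairs of possible letters that look the same from $\Oc$.

\begin{theorem}
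\label{thm:bl}
The following statements are equivalent:
\begin{itemize}
\item[(a)] $C_{0,\fl}>0$;
\item[(b)] $C_{0,\bl}>0$;
\item[(c)] $\Phi(R_\Omega,\pi)$ holds for every cut $\Omega$ and every ordered partition
$\pi$ of $\calP_\Omega$.
\end{itemize}
Moreover, if they hold and the network has output feedback, then $C_{0,\bl}=C_\downarrow$.
\end{theorem}
\begin{IEEEproof}
Clearly (a) implies (b).

\emph{(b) $\Rightarrow$ (c):}
Apply Remark \ref{rem:finite} to a bounded-length code, with $n=b$.
Let every player of $\calP_\Omega$ use the encoder of its node, with message $0$ for
player $1$ and message $1$ for player $1'$.
A surviving array would give two runs, under different messages, with the same view at the
destination.
So this plan wins, and Theorem \ref{thm:game} with $\calR=\{R_\Omega\}$ gives (c).

\emph{(c) $\Rightarrow$ (a):}
Let $\Pi_\Omega$ be a winning plan for $R_\Omega$.
It cannot be used directly, because a relay $j$ does not know whether to act as $j$ or as
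$j'$.
As in the analysis of deterministic networks in \cite{adt}, we keep track of the nodes that
can distinguish two runs.

We construct a code for the messages $0,1$ in $k-1$ stages.
The \emph{record} of a node at the start of a stage consists of its states and outputs in
the earlier stages and, for the source, the message.
A \emph{coloring} for node $j$ is a map $\chi_j$ from its finitely many possible records to
$\{0,1\}$.
The stage has one segment for each cut $\Omega$ and each tuple of colorings
$(\chi_j)_{j\in\Omega}$.
In this segment all nodes follow $\Pi_\Omega$, with $j\in\Omega$ acting as player $j$ if
its record has color $0$ and as player $j'$ otherwise.

Fix a run under message $0$ and a run under message $1$.
Let $\Omega$ be the set of nodes whose two records differ at the start of a stage.
It contains the source; suppose that it does not contain the destination.
Some tuple of colorings assigns, at every $j\in\Omega$, color $0$ to the first record and
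color $1$ to the second.
If the states and outputs of $\Oc$ agreed in the two runs throughout the corresponding
segment, their inputs would agree too, and we would have a surviving array for
$\Pi_\Omega$.
Hence the set of nodes with different records grows during the stage.
After $k-1$ stages it contains the destination.
The code is therefore zero-error, and repeating it gives $C_{0,\fl}>0$.

The last claim follows from the scheme in the proof of Theorem \ref{thm:vl}, with each bit
of the string sent by the code just constructed.
If that code has length $n_0$, then $T=n_0B$, and the total length is bounded.
\end{IEEEproof}

For fixed $k$, the conditions in Theorems \ref{thm:vl} and \ref{thm:bl} can be checked in
time polynomial in $|\calS||\calX||\calY|$.
As before, only the partition with one block matters when $|\calS|=1$.

\begin{corollary}
\label{cor:blcut}
If $|\calS|=1$, then $C_{0,\fl}>0$ if and only if for every cut $\Omega$ there are
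$x_\Omega,x'_\Omega,x_\Oc$ with
\begin{equation}
  \forall y_\Oc\quad W(y_\Oc|x_\Omega,x_\Oc)\,W(y_\Oc|x'_\Omega,x_\Oc)=0 .
\end{equation}
\end{corollary}

With non-causal states, the other partitions matter even for two nodes.

\begin{corollary}
\label{cor:gp}
Consider a channel $W(y,z|x,s)$ in which all states have positive probability, the encoder
knows the states non-causally and receives $Z$ as feedback, and the decoder sees only $Y$.
Then $C_{0,\fl}>0$ if and only if both of the following hold:
\begin{align}
\label{eq:gp1}
  &\forall s,s'\;\exists x,x'\;\forall y && W(y|x,s)\,W(y|x',s')=0, \\
\label{eq:gp2}
  &\forall s\;\exists x\;\forall z,s'\;\exists x'\;\forall y
  && W(y,z|x,s)\,W(y|x',s')=0 .
\end{align}
\end{corollary}
\begin{IEEEproof}
The players are $1,1',2$.
The only nontrivial quantifier of player $2$ is $\forall y$, and moving it to the end can
only strengthen \eqref{eq:phi}.
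By symmetry, it remains to consider $(\{1,1'\},\{2\})$ and $(\{1\},\{1'\},\{2\})$.
These give \eqref{eq:gp1} and \eqref{eq:gp2}.
\end{IEEEproof}

\begin{remark}
If $Z=Y$, then \eqref{eq:gp1} implies \eqref{eq:gp2}, because state $s'$ has two inputs with
no common output and one of them avoids $z$.
This recovers \cite[Thm~2.3]{bl}.
If $Z$ is constant, then \eqref{eq:gp2} implies \eqref{eq:gp1}, so \eqref{eq:gp2} is the
condition without feedback asked for in \cite[Sec.~VI]{kwt}.
Neither condition can be dropped in general.
For \eqref{eq:gp2} this follows from \cite[Thm~2.7]{bl}.
For \eqref{eq:gp1}, take $Z=Y$ and the ternary DMC whose output can be any symbol other than
the input.
\myqed
\end{remark}


\section{How Small a Positive Capacity Can Be}
\label{sec:small}

For a DMC, a positive fixed-length zero-error capacity is at least one bit.
In contrast, every use of \eqref{eq:three} exponentiates the length of the plan.
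We now show that a tower of unbounded height is unavoidable, and that non-causal state
information is responsible for it.
Let $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$.

\begin{example}
\label{ex:tower}
The network $N(q,h)$ has a source, a destination, and $r=2^h$ pairs of helpers, so that
$k=2^{h+1}+2$.
The source has a binary input.
The helpers have independent states, uniform on $[q]$, and inputs from $[q]$.
A pair \emph{succeeds} in a slot if the input of at least one of its members equals the
state of the other.
The destination receives the input of the source if all pairs succeed, and an erasure
otherwise.
All remaining alphabets are singletons.
\myqed
\end{example}

\begin{theorem}
\label{thm:tower}
\begin{itemize}
\item[(a)] Fix $c$. In a $k$-node network with $|\calS|=1$ and $|\calY_j|\le c$ for all $j$,
either $C_{0,\fl}=0$ or $C_{0,\fl}\ge2^{-O(k^2)}$.
\item[(b)] There is an absolute constant $q$ such that, for every $h\ge0$, the network
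$N(q,h)$ satisfies
\begin{equation}
  0<C_{0,\fl}\le\frac1{\tow(h)} .
\end{equation}
\item[(c)] If the destination's output in this network is fed back to all nodes, then
$C_{0,\bl}\ge q^{-2^h}$.
Nevertheless, every zero-error code with at least two messages and $\tau\le b$ has
$b\ge\tow(h)$.
\end{itemize}
\end{theorem}

A random subset $\mathbf A$ of $[n]$ is \emph{$\kappa$-spread} if
$\prob[T\subseteq\mathbf A]\le\kappa^{-|T|}$ for all $T\subseteq[n]$.
A family of subsets is $\kappa$-spread if some $\kappa$-spread random set takes all its
values in the family.
Whatever their joint law,
\begin{equation}
\label{eq:union}
  \mathbf A,\mathbf B\text{ are $\kappa$-spread}\;\Rightarrow\;
  \mathbf A\cup\mathbf B\text{ is $\tfrac12\sqrt\kappa$-spread},
\end{equation}
for $\kappa\ge1$.
Indeed, there are $2^{|T|}$ ways of splitting $T$ between the two sets, and in each of them
one part has at least $|T|/2$ elements.

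Put $\calA\wedge\calB\defeq\{A\cap B : A\in\calA,\,B\in\calB\}$.
It is known from the work of Alweiss, Lovett, Wu, and Zhang \cite{alwz} that sufficiently
spread families of small sets contain disjoint members.
To obtain a tower we need a statement that can be iterated, and hence one whose conclusion
is again spreadness, with no dependence on $n$ or on the sizes of the sets.

\begin{lemma}
\label{lem:spread}
There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all $n$,
if $\calA$ and $\calB$ are $\kappa$-spread families of subsets of $[n]$, then
$\calA\wedge\calB$ is $2^{\kappa^{1/5}}$-spread.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tower}]
\emph{(a)}
By Corollary \ref{cor:blcut}, the plans $\Pi_\Omega$ in the proof of Theorem \ref{thm:bl} can
be taken of length one.
We economize on the colorings.
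After $n$ slots, the records of all nodes in the two runs take at most $c^{2kn}$ values.
For each of these, a uniformly random tuple of colorings has the required property with
probability at least $4^{-k}$.
By the union bound, $\lceil4^k(2kn\ln c+1)\rceil$ suitably chosen tuples per cut are enough.
Each stage thus multiplies $n+1$ by $2^{O(k)}$, and one bit is sent in $2^{O(k^2)}$ slots.

\emph{(b)}
Apply Theorem \ref{thm:game} to the helpers, with $R$ the set of letters in which some pair
fails.
In every ordered partition, each pair has a member that sees the state of the other and can
name it.
So there is a plan under which at least one slot is not erased.
The source repeats its bit throughout this plan, and hence $C_{0,\fl}>0$.

We may assume that $\kappa_0\ge10^{10}$.
Fix an integer $q\ge4\kappa_0^2$.
Take a zero-error code of fixed length $n$, and freeze the later states as in Remark
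\ref{rem:finite}.
The inputs of each helper are then functions of its own $n$ states.
The set of slots in which a given helper guesses correctly is $q$-spread, because its
partner's states are uniform and independent of its own.
Let $\calA_l$ be the family of the possible sets of slots in which the $l$'th pair succeeds.
By \eqref{eq:union}, it is $\kappa_0$-spread.
The states of different pairs can be combined arbitrarily, so the family of the possible
sets of unerased slots is $\calA_1\wedge\cdots\wedge\calA_r$.

Apply Lemma \ref{lem:spread} along a binary tree of depth $h$.
If we write $\kappa=z^{10}$ with $z\ge10$, each level replaces $z$ by $2^{z^2/10}\ge2^z$.
Therefore $\calA_1\wedge\cdots\wedge\calA_r$ is $\tow(h)$-spread.
The associated random set has mean size at most $n/\tow(h)$.
Consequently, for some state sequence at most $n/\tow(h)$ slots are unerased.
These slots do not depend on the message, and all messages must give different outputs in
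them.
Hence $\log|\calM|\le n/\tow(h)$.

\emph{(c)}
If the helpers send constants, the source sees an erasure channel of capacity at least
$q^{-r}$.
By (b) and Theorem \ref{thm:bl}, $C_{0,\bl}=C_\downarrow\ge q^{-r}$.
Given a zero-error code with $\tau\le b$, apply the argument in (b), with $n=b$, to the
inputs that the helpers send when the feedback consists of erasures only.
If $b<\tow(h)$, there is a state sequence for which these inputs leave no slot unerased.
By induction on time, the destination then receives only erasures under every message, a
contradiction.
\end{IEEEproof}


\section{Concluding Remarks and Further Work}
\label{sec:conclusion}

Whether a finite memoryless network with i.i.d.\ states permits error-free communication is
determined by finitely many statements about a single use of it.
Without non-causal states, these statements only involve the cuts.
With non-causal states, they also involve the order in which the nodes are imagined to act,
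and the codes that they certify can have non-elementary length.
Several questions remain:
\begin{itemize}
\item
Determine the true height of the tower in Theorem \ref{thm:tower}.
Our examples give a height logarithmic in $k$, whereas the proof of Theorem \ref{thm:game}
nests $O(k^2)$ applications of \eqref{eq:three}.
\item
Characterize positivity for networks without output feedback when all nodes must stop
simultaneously at a random time.
\item
Find the classes of networks with Markov states for which positivity is decidable.
Step 3 in the proof of Theorem \ref{thm:game} interrupts a plan between its slots, and this
relies on the absence of memory.
\end{itemize}


\appendix[Proof of Lemma \ref{lem:spread}]

We prove that, for every integer $N\ge2^{14}$, if $\calA$ and $\calB$ are $12N^4$-spread,
then $\calA\wedge\calB$ is $2^{N/2048-1}$-spread.
Taking $N=\lfloor(\kappa/12)^{1/4}\rfloor$ gives the lemma.
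We may assume that neither family contains the empty set.

The proof has three ingredients.
Step 1 is a version of the selector process theorem of Park and Pham \cite{pp}; see
\cite{bmm} for another proof and \cite{pham} for a sharp form.
For completeness we prove what we need, by their minimal fragment method.
Step 2 turns it into a maximum-entropy coupling with log-concave conditional laws, a device
used in the Gaussian setting by Hua, Song, and Tudose \cite{hst}.
Step 3 shows that, with the base density $2u$ on $(0,1)$, a small conditional mean forces
exponentially small joint tails.

\emph{Step 1: Covering most of the weight.}
Let $\calC$ be a $6N^4$-spread family.
Let each $A\in\calC$ carry nonnegative weights $(\theta_{A,i})_{i\in A}$ with sum
$|\theta_A|$.
Let $D\subseteq[n]$ contain each element independently with probability $p=N^{-2}$.
We claim that, with probability greater than $1-1/N$,
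\begin{equation}
\label{eq:selector}
  \exists A\in\calC\qquad\sum_{i\in A\setminus D}\theta_{A,i}\le\frac{|\theta_A|}N .
\end{equation}

Order each $A$ by nonincreasing weight, and let $A[l]$ consist of its first $\min(l,|A|)$
elements.
For $Z\subseteq[n]$ and an integer $m\ge0$, say that $A$ \emph{certifies} $(Z,m)$ if
\begin{equation}
\label{eq:cert}
  \big|A[N(j+1)]\setminus Z\big|\le\max(j-m,0)\quad\text{for all }j\ge0 .
\end{equation}
We use three properties of this notion.
\begin{itemize}
\item[(i)] If $A\subseteq Z$, then $A$ certifies $(Z,m)$ for every $m$.
\item[(ii)] If $A$ certifies $(D,0)$, then $A$ satisfies the inequality in
\eqref{eq:selector}.
Indeed, the $j$'th element of $A\setminus D$ has rank greater than $Nj$ in $A$, so its weight
is at most the average weight of the elements of ranks $N(j-1)+1,\ldots,Nj$.
\item[(iii)] If $A$ certifies $(Z,m)$, $m\ge1$, and $i\notin A[Nm]$, then $A$ certifies
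$(Z\setminus\{i\},m-1)$.
Indeed, for $j<m$ the left side of \eqref{eq:cert} remains zero, and for $j\ge m$ the right
side increases by one.
\end{itemize}

Call $T\subseteq[n]\setminus D$ a \emph{completion} of $D$ if some member of $\calC$ certifies
$(D\cup T,|T|)$.
By (i), every $A\in\calC$ contains an inclusion-minimal completion.
If \eqref{eq:selector} fails, then by (ii) all completions are nonempty, and spreadness gives
\begin{equation}
\label{eq:cover}
  1\le\sum_T(6N^4)^{-|T|},
\end{equation}
where the sum is over the nonempty minimal completions of $D$.

For each certified pair $(Z,m)$, fix one certifying set $A_{Z,m}$.
If $T$ is a minimal completion of $D$ with $|T|=m$ and $Z=D\cup T$, then (iii) implies
$T\subseteq A_{Z,m}[Nm]$.
Thus at most $\binom{Nm}m\le(eN)^m$ pairs $(D,T)$ give the same $(Z,m)$.
The probability of such a $D$ is at most $p^{-m}$ times that of $Z$.
Hence the expectation of the sum in \eqref{eq:cover} is at most
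\begin{equation}
  \sum_{m\ge1}\Big(\frac{eN}{6N^4p}\Big)^m
  =\sum_{m\ge1}\Big(\frac e{6N}\Big)^m<\frac1N ,
\end{equation}
which proves the claim.

\emph{Step 2: A coupling.}
Let $U_1,\ldots,U_n$ be i.i.d.\ with density $2u$ on $(0,1)$, and put $\delta=4/N$.
For a nonnegative array $\theta=(\theta_{A,i})_{A\in\calA,\,i\in A}$, define
\begin{align}
  \phi_A(u)&\defeq\sum_{i\in A}\theta_{A,i}(\delta-u_i), \\
  H(\theta)&\defeq\E\max_{A\in\calA}\phi_A(U).
\end{align}
We show that $H(\theta)>0$ whenever $\theta\ne0$.
Let $\eta$ be a median of $|\theta_A|$ under a $12N^4$-spread distribution on $\calA$.
Some $A$ has $|\theta_A|\le\eta$, so the maximum is always at least $-\eta$.
If $\eta=0$, it suffices to note that the maximum is positive when all $U_i<\delta$.

Let $\eta>0$.
The family $\calC=\{A : |\theta_A|\ge\eta\}$ has probability at least $1/2$, and conditioning
on it shows that it is $6N^4$-spread.
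Apply Step 1 with $D=\{i : U_i\le1/N\}$.
With probability greater than $1-1/N$, some $A\in\calC$ satisfies
$\sum_{i\in A}\theta_{A,i}U_i\le2|\theta_A|/N$, and so $\phi_A(U)\ge2\eta/N$.
Therefore $H(\theta)>(1-1/N)\,2\eta/N-\eta/N\ge0$.

The function $H$ is continuous and positively homogeneous.
It follows that the smooth function
\begin{equation}
  \Psi(\theta)\defeq\E\ln\sum_{A\in\calA}e^{\phi_A(U)}\ \ge\ H(\theta)
\end{equation}
tends to infinity with $\theta$, and attains its minimum on the nonnegative orthant.
Fix a minimizer, and define a random member $\mathbf A$ of $\calA$ by
\begin{equation}
\label{eq:softmax}
  \prob[\mathbf A=A\,|\,U=u]=\frac{e^{\phi_A(u)}}{\sum_{A'\in\calA}e^{\phi_{A'}(u)}} .
\end{equation}
At the minimizer, the partial derivatives
$\partial\Psi/\partial\theta_{A,i}=\E[(\delta-U_i)\mathbf 1\{\mathbf A=A\}]$ are
nonnegative.
That is,
\begin{equation}
\label{eq:mean}
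  \E[U_i\,|\,\mathbf A=A]\le\delta\qquad\text{for all }A\in\calA,\ i\in A .
\end{equation}

\emph{Step 3: From means to tails.}
Fix $A\in\calA$ and $T\subseteq A$ with $|T|=t\ge1$.
The right side of \eqref{eq:softmax} is log-concave in $u$.
Hence the density $g$ of $U$ given $\mathbf A=A$ is $\prod_iu_i$ times a log-concave function
on $(0,1)^n$.
Let
\begin{align}
  G_0&=\Big\{u\in(0,1)^n : \sum_{i\in T}u_i\le2\delta t\Big\}, \\
  G_1&=\big\{v\in(0,1)^n : v_i\ge\tfrac12\text{ for all }i\in T\big\}.
\end{align}
By \eqref{eq:mean} and Markov's inequality, $\int_{G_0}g\ge1/2$.
Put $\lambda=256\delta$.
Since $N\ge2^{14}$, we have $\lambda<1$ and $(8\delta)^\lambda\ge1/2$.

Take $u\in G_0$ and $v\in G_1$.
By the AM--GM inequality, the ratio
\begin{equation}
  \frac{(1-\lambda)u_i+\lambda v_i}{u_i^{1-\lambda}v_i^\lambda}
\end{equation}
is at least $1$ for every $i$.
At least $t/2$ indices $i\in T$ have $u_i\le4\delta$, and for them the ratio is at least
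$\lambda(v_i/u_i)^{1-\lambda}\ge32(8\delta)^\lambda\ge16$.
Consequently,
\begin{equation}
  g\big((1-\lambda)u+\lambda v\big)\ge4^t\,g(u)^{1-\lambda}g(v)^\lambda .
\end{equation}
The Pr\'ekopa--Leindler inequality \cite{gardner} states that, if nonnegative integrable
functions on $\mathbb R^n$ satisfy
$f((1-\lambda)u+\lambda v)\ge f_0(u)^{1-\lambda}f_1(v)^\lambda$ for all $u,v$, then
$\int f\ge(\int f_0)^{1-\lambda}(\int f_1)^\lambda$.
With $f=4^{-t}g$, $f_0=g\mathbf 1_{G_0}$, and $f_1=g\mathbf 1_{G_1}$, it gives
$(\int_{G_1}g)^\lambda\le2\cdot4^{-t}\le2^{-t}$.
Thus $\int_{G_1}g\le2^{-tN/1024}$.
Averaging over $A$, we conclude that the random set
\begin{equation}
  \mathbf A^+\defeq\big\{i\in\mathbf A : U_i\ge\tfrac12\big\}
\end{equation}
is $2^{N/1024}$-spread.

\emph{Step 4: Intersecting.}
The variables $U'_i=(1-U_i^2)^{1/2}$ are again i.i.d.\ with density $2u$.
Apply Steps 2 and 3 to $\calB$ and $U'$.
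This gives a random member $\mathbf B$ of $\calB$ for which
$\mathbf B^+=\{i\in\mathbf B : U'_i\ge1/2\}$ is $2^{N/1024}$-spread.
Since $\max(U_i,U'_i)\ge1/2$ for every $i$, we have
$\mathbf A\cap\mathbf B\subseteq\mathbf A^+\cup\mathbf B^+$.
By \eqref{eq:union}, $\mathbf A\cap\mathbf B$ is $2^{N/2048-1}$-spread, and it takes its
values in $\calA\wedge\calB$.
\hfill$\blacksquare$


\begin{thebibliography}{99}

\bibitem{shannon}
C. E. Shannon, ``The zero error capacity of a noisy channel,''
\emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, 1956.

\bibitem{burnashev}
M. V. Burnashev, ``Data transmission over a discrete channel with feedback. Random
transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, 1976.

\bibitem{massey}
J. L. Massey, ``Zero error,'' lecture, \emph{Information Theory Winter School}, 2007.

\bibitem{hansato}
T. S. Han and H. Sato, ``On the zero-error capacity for variable-length codes with
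feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~3, 1991.

\bibitem{kwt}
M. Kova\v{c}evi\'c, C. Wang, and V. Y. F. Tan, ``Fundamental limits of communication over
state-dependent channels with feedback,'' arXiv:1712.07756.

\bibitem{bl}
A. Bracher and A. Lapidoth, ``The zero-error feedback capacity of state-dependent
channels,'' arXiv:1607.02495.

\bibitem{shannon2}
C. E. Shannon, ``Channels with side information at the transmitter,''
\emph{IBM J. Res. Develop.}, vol.~2, no.~4, 1958.

\bibitem{butler}
S. Butler, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton, ``Hat guessing games,''
\emph{SIAM J. Discrete Math.}, vol.~22, no.~2, 2008.

\bibitem{gg}
M. Gadouleau and N. Georgiou, ``New constructions and bounds for Winkler's hat game,''
arXiv:1311.2022.

\bibitem{alon}
N. Alon, O. Ben-Eliezer, C. Shangguan, and I. Tamo, ``The hat guessing number of graphs,''
arXiv:1812.09752.

\bibitem{elias}
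P. Elias, ``Zero error capacity under list decoding,''
\emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

\bibitem{asadi}
M. Asadi and N. Devroye, ``The adaptive zero-error capacity for a class of channels with
noisy feedback,'' arXiv:1704.01215.

\bibitem{wull}
J. Wullschleger, ``Zero-error communication over networks,'' arXiv:cs/0407004.

\bibitem{devroye}
N. Devroye, ``When is the zero-error capacity positive in the relay, multiple-access,
broadcast and interference channels?'' in \emph{Proc. Allerton Conf. Commun. Control
Comput.}, 2016.

\bibitem{adt}
A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A
deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{alwz}
R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,''
\emph{Ann. of Math.}, vol.~194, no.~3, 2021.

\bibitem{pp}
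J. Park and H. T. Pham, ``On a conjecture of Talagrand on selector processes and a
consequence on positive empirical processes,'' \emph{Ann. of Math.}, vol.~199, no.~3, 2024.

\bibitem{bmm}
W. Bednorz, R. Martynek, and R. Meller, ``The suprema of selector processes with the
application to positive infinitely divisible processes,'' preprint, 2022.

\bibitem{pham}
H. T. Pham, ``A sharp version of Talagrand's selector process conjecture, with applications
to rounding fractional covers and Bernoulli Sudakov minoration,'' arXiv:2412.03540.

\bibitem{hst}
D. Hua, A. Song, and S. Tudose, ``On Talagrand's convexity conjecture,'' arXiv:2605.10908.

\bibitem{gardner}
R. J. Gardner, ``The Brunn--Minkowski inequality,''
\emph{Bull. Amer. Math. Soc.}, vol.~39, no.~3, 2002.

\end{thebibliography}

\end{document}
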